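# Cooperative Online Learning under Computational Delays: A Short Proof and a Correction of the Consensus Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robots that learn their dynamics online must act on predictions that are already out of date. For this setting, Dai, Yang, Ren and Hirche state a consensus theorem with position tolerance $2\bar\varepsilon$ and velocity tolerance $\bar\varepsilon$. However, the position bound is false under its stated hypotheses, so no proof at full strength exists. This paper gives a short proof of a corrected theorem for the same controller and hypotheses. The velocity tolerance is $\max\{\bar\varepsilon,\varepsilon_s\}$, where $\varepsilon_s$ measures the sign term of the controller. The position tolerance is $2/\lambda$ times this value, where $\lambda$ is the slowest rate of the linear error dynamics. The original tolerances follow when $\lambda\ge1$ and $\varepsilon_s\le\bar\varepsilon$. Two examples show that neither condition can be dropped.

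## I. Introduction

### A. Background

In cooperative Gaussian process (GP) learning, each agent of a multi-agent system (MAS) combines its own predictions with those of its neighbors. These predictions take time to compute and refer to different states. Dai et al. [1] weight them by their error bounds, track a disturbance-free adjoint MAS, and add a sign term to offset the state mismatch. Their main result [1, Theorem 2] bounds the ultimate consensus error.

### B. Related Works

Deterministic GP error bounds under bounded noise are given in [2], [3], and the variational form of the variance used below is classical in kernel interpolation [4]. The effect of computational delay on tracking is analyzed in [5]. The closest predecessor of [1] is [6]. It contains the Hölder estimate for delayed predictions and a Cauchy–Schwarz argument for their aggregation, both of which are reused here. Its tracking bound comes from diagonalization and carries the condition number of an eigenvector matrix.

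The analysis in [1] declares the error matrix $\Phi$ negative definite [1, Lemma 4]. This matrix is Hurwitz, but its quadratic form vanishes whenever the velocity error does. The arXiv version of [1] defers its proofs to an appendix that it does not include, so only statements are compared here. I know of no other proof or correction.

The standard remedy for such a degenerate form is a position–velocity cross term; see [7] for its use in ultimate bounds. Feeding back a combination of position and velocity errors, as in Proposition 1, is a familiar device from [8].

### C. Contributions

Three questions are addressed.

- **Q1** *How large is the aggregated prediction error compared with the sign term?*
- **Q2** *Which consensus tolerances does the controller of [1] guarantee?*
- **Q3** *Are the corrections to [1, Theorem 2] necessary?*

Theorem 1 answers Q1 by differentiating a weighted mean, and it implies [1, Theorem 1]. Theorem 2 answers Q2 with one quadratic function and one scalar inequality. Its proof needs no eigenvectors of $\Phi$, no transient constants, and no property of the sign function except boundedness. Propositions 2 and 3 answer Q3. No result of [1] is assumed.

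### D. Graph Theory

The agents are the vertices $1,\dots,N$ of an undirected graph with Laplacian $L\succeq0$. The neighbors of $i$ form $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Omitting the agent index denotes stacking, and $L$ acts on stacked vectors as $L\otimes I_n$. Norms are Euclidean or spectral.

## II. Problem Setting

### A. Problem Formulation

Agent $i$ has state $x_i=(q_i,\dot q_i)\in\mathbb X\subset\mathbb R^{2n}$ and dynamics
$$M(q_i)\ddot q_i+C(x_i)\dot q_i+g(q_i)=\tau_i+d(x_i),\tag{1}$$
in which only $d$ is unknown.

**Assumption 1.** $\|M(q)^{-1}\|\le\underline M$ for all $q$.

**Assumption 2.** The graph is connected.

**Definition 1.** Approximate consensus holds with tolerances $(\epsilon_0,\epsilon_1)$ if, for all $i,j$,
$$\limsup_{t\to\infty}\|q_i-q_j\|\le\epsilon_0,\qquad \limsup_{t\to\infty}\|\dot q_i\|\le\epsilon_1 .$$

### B. Data-driven Distributed Control

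The adjoint MAS has state $\bar x=(\bar q,\dot{\bar q})$, starts from the initial state of (1), and obeys
$$\ddot{\bar q}=-\bar c_0L\bar q-(\bar c_1L+\bar c_3I)\dot{\bar q}.\tag{2}$$
Put $e=q-\bar q$, $K=c_0L+c_2I$ and $D=c_1L+c_3I$. The four terms of the controller in [1] sum to
$$\tau_i=M(q_i)(\ddot{\bar q}-D\dot e-Ke)_i+C(x_i)\dot q_i+g(q_i)-\hat d_i-f_is_i,\tag{3}$$
where $\hat d_i$ is the prediction of Section III and
$$s_i\in\operatorname{sign}\big(M(q_i)^{-T}\dot e_i\big),\qquad f_i=L_d\sum_{j\in\mathcal N_i}\big(\|x_i-x_j\|/\pi_{ij}\big)^{1/2}.$$
Here $\pi_{ij}>0$, $j\in\bar{\mathcal N}_i$, are the prior weights $\omega^*_{i,j}$ of [1], normalized to sum to one over $j$. The constant $L_d$ is defined below. All gains are positive and satisfy
$$\bar c_1\bar c_3\ge\bar c_0,\qquad c_3^2\ge4c_2,\qquad c_0\le c_1b,\quad b=\tfrac12\Big(c_3+\sqrt{c_3^2-4c_2}\Big).\tag{4}$$

With the prediction error $\delta_i=d(x_i)-\hat d_i$, the closed loop is
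$$\ddot e+D\dot e+Ke=u,\qquad u_i=M(q_i)^{-1}(\delta_i-f_is_i).\tag{5}$$
Let $\varepsilon=(e,\dot e)$ and $\Phi=\begin{bmatrix}0&I\\-K&-D\end{bmatrix}$, and let $\lambda$ be the smallest eigenvalue of $-\Phi$.

A *solution* is a locally absolutely continuous trajectory in $\mathbb X^N$, defined for $t\ge0$, that satisfies (5) almost everywhere. The sign acts componentwise, with $\operatorname{sign}(0)=[-1,1]$ as in [9]. Upper limits ignore null sets of times.

**Assumption 3.** At times $0=t_{i,0}<t_{i,1}<\cdots\to\infty$, agent $i$ samples $d(x_i)$. The noise in component $p$ is at most $\bar w_p>0$ in magnitude. The latest $\bar N\ge1$ samples are kept.

**Assumption 4.** Each $d_p$ has norm at most $\bar d_p$ in the reproducing kernel Hilbert space of a nonzero stationary kernel $\kappa_p$. The kernel has Lipschitz constant $L_{\kappa,p}\ge0$ in each argument.

**Assumption 5.** The computation started at $t_{i,k}$ ends at $t_{i,k+1}\le t_{i,k}+\Delta_i$.

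The associated constants are
$$\beta^2=\sum_p(\bar d_p^2+\bar N),\quad L_d^2=2\sum_p\bar d_p^2L_{\kappa,p},\quad \bar\sigma^2=\sum_p\bar w_p^2,\quad \sigma_s^2=\sum_p\kappa_p(x,x).$$
For $F\ge0$, define
$$\theta_i=\Big(\sum_{j\in\bar{\mathcal N}_i}\pi_{ij}\big(\beta\bar\sigma+L_d\sqrt{2F\Delta_j}\big)^{-2}\Big)^{-1/2},\qquad \bar\varepsilon=\frac{2\underline M\|\theta\|}{\lambda}.\tag{6}$$
Call $F$ a *speed bound* for a solution if $\limsup\|\dot x_i\|\le F$ for all $i$.

**Problem:** Theorem 2 of [1] asserts the tolerances $(2\bar\varepsilon,\bar\varepsilon)$ under Assumptions 1–5 and (4), for a constant $F=F_*$ recalled in Section IV-C. Determine what can be guaranteed under these hypotheses.

## III. Asynchronous Cooperative Online Learning

This section answers **Q1**.

### A. Gaussian Process Regression

For sample points $\xi_k$, let $\mathcal K_p$ be the Gram matrix, $k_p(x)=[\kappa_p(x,\xi_k)]_k$, and $y_p$ the vector of observations. The posterior mean and variance are
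$$\mu_p=k_p^T(\mathcal K_p+\bar w_p^2I)^{-1}y_p,\qquad \sigma_p^2=\kappa_p(x,x)-k_p^T(\mathcal K_p+\bar w_p^2I)^{-1}k_p .$$
Write $\mu=[\mu_p]_p$ and $\sigma^2=\sum_p\sigma_p^2$.

**Lemma 1.** Under Assumptions 3 and 4, $\sigma(x)>0$ and
$$\|d(x)-\mu(x)\|\le\beta\sigma(x),\quad \|d(x)\|\le\beta\sigma_s,\quad \|d(x)-d(x')\|\le L_d\|x-x'\|^{1/2}.$$
If $x$ is a sample point, then $\sigma(x)\le\bar\sigma$.

*Proof:* Appendix A.

### B. Cooperative Learning with Delayed Predictions

At $t_{j,k}$, agent $j$ stores its new sample and starts to evaluate its posterior at $x_j(t_{j,k})$. At time $t$, let $\mu_j,\sigma_j$ be its latest completed result and $t_j$ the starting time of that computation. Then $t-t_j\le2\Delta_j$. Before the first result, the prior $\mu_j=0$, $\sigma_j=\sigma_s$ is used, with $t_j=0$. Define
$$\eta_{ij}=\beta\sigma_j+L_d\|x_i(t)-x_j(t_j)\|^{1/2},\qquad S_i=\{j\in\bar{\mathcal N}_i:\eta_{ij}<\beta\sigma_s\},$$
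$$\hat d_i=\frac{\sum_{j\in S_i}\pi_{ij}\eta_{ij}^{-2}\mu_j}{\sum_{j\in S_i}\pi_{ij}\eta_{ij}^{-2}},\tag{7}$$
with $\hat d_i=0$ if $S_i$ is empty.

**Remark 1.** In two places, (7) follows the prose of [1] where its formulas differ. First, uninformative predictions are discarded, as in [1, Section IV-C] and [6], although the displayed Heaviside argument has the opposite sign. Second, the new sample is stored before predicting, which the variance bound $\bar\sigma$ of [1] requires. The refutation in Proposition 2 depends on neither choice.

For positive numbers $a_j$, let $H_i(a)=\big(\sum_{j\in\bar{\mathcal N}_i}\pi_{ij}a_j^{-2}\big)^{-1/2}$, and write $\eta_i=[\eta_{ij}]_j$.

**Theorem 1.** Under Assumptions 3–5, at all times
$$\|\delta_i\|\le\min\{\beta\sigma_s,\,H_i(\eta_i)\}.\tag{8}$$
If $F$ is a speed bound, then as $t\to\infty$,
$$\|\delta_i\|\le\theta_i+f_i+o(1).\tag{9}$$

*Proof:* Appendix B.

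The bound in [1, Theorem 1] is $H_i(\eta_i)$ with the sum restricted to $S_i$. This restriction can only increase it, so (8) implies that theorem.

## IV. Distributed Second-Order Consensus Control

This section answers **Q2**.

### A. Adjoint Multi-agent System and Error Energy

**Lemma 2.** Under Assumption 2, solutions of (2) are bounded, and $\bar q_i-\bar q_j$, $\dot{\bar q}_i$ and $\ddot{\bar q}_i$ tend to zero.

*Proof:* Appendix C.

It remains to estimate $e$. Set
$$z=\dot e+\tfrac\lambda2e,\qquad P=K-\tfrac\lambda2D+\tfrac{\lambda^2}4I,\qquad V=2\|z\|^2+2e^TPe .$$

**Lemma 3.** Under (4), the eigenvalues of $-\Phi$ are real and positive, and
$$\|\dot e\|^2\le V,\qquad \|e\|^2\le2V/\lambda^2.\tag{10}$$
Along (5), at almost every time at which $z^Tu\le W\|z\|$,
$$\dot V\le-\lambda V+W^2/\lambda.\tag{11}$$

*Proof:* Appendix C.

### B. Analysis of Learning-based Control Performance

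The size of the sign term enters through
$$G^2=L_d^2\sum_i\Big(\sum_{j\in\mathcal N_i}\pi_{ij}^{-1/2}\Big)^2,\qquad \Lambda=\sqrt{2+\frac4{\lambda^2}},\qquad \varepsilon_s=\frac{4\Lambda(1+\sqrt n)^2\underline M^2G^2}{\lambda^2}.$$

**Theorem 2.** Let Assumptions 1–5 and (4) hold. Every solution of (1)–(3) with (7) is bounded and has the speed bound
$$F_0=(\Lambda\|\Phi\|+\lambda)\max\{2\underline M\sqrt N\beta\sigma_s/\lambda,\ \varepsilon_s\}.$$
With any speed bound $F$ in (6), approximate consensus holds with
$$\epsilon_1=\max\{\bar\varepsilon,\varepsilon_s\},\qquad \epsilon_0=2\epsilon_1/\lambda.\tag{12}$$

*Proof:* Appendix D.

The sign term acts as dry friction and can stop the agents short of agreement, which accounts for $\varepsilon_s$. Changing its argument removes this effect.

**Proposition 1.** In the setting of Theorem 2, take $s_i\in\operatorname{sign}(M(q_i)^{-T}z_i)$ instead. Then Theorem 2 remains valid, and its tolerances improve to $(\bar\varepsilon/\lambda,\ \bar\varepsilon/2)$.

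*Proof:* Appendix E.

### C. Comparison to the Original Bound

The constant used in [1, Lemma 5] is
$$F_*=E\|\Phi\|+\underline M\hat\omega\big(\bar\eta+2\sqrt{nE}+2\sqrt{n\|x(0)\|}\big)+\bar q_{\max},$$
where $E=2E_0+E_1^2$ and
$$E_0=\upsilon\hat\omega\underline M\big(\bar\eta+2\sqrt{n\|x(0)\|}\big)/\lambda,\qquad E_1=2\upsilon\hat\omega\underline M\sqrt n/\lambda .$$
Here $\upsilon$ is the condition number of an eigenvector matrix of $\Phi$, so $F_*$ is defined only when $\Phi$ is diagonalizable. The values of $\bar\eta$, $\hat\omega$ and $\bar q_{\max}$ are not specified in [1]. They are read here as
$$\bar\eta=\beta\sigma_s,\qquad \hat\omega=\max\{1,L_d\}\sum_i\sum_{j\in\bar{\mathcal N}_i}\pi_{ij}^{-1/2},\qquad \bar q_{\max}=\sup_t\|\dot{\bar x}\|.$$

**Lemma 4.** Whenever it is defined, $F_*$ is a speed bound for both choices of $s_i$.

*Proof:* Appendix E.

Consequently, the original tolerances $(2\bar\varepsilon,\bar\varepsilon)$ hold in two cases:

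1. for the controller of [1], if $\lambda\ge1$ and $\varepsilon_s\le\bar\varepsilon$;
2. for the controller of Proposition 1, if $\lambda\ge1/2$.

The gains simulated in [1] give $\lambda=\sqrt2$.

## V. Counterexamples

This section answers **Q3** for the unchanged controller.

### A. Common Setting

Take two adjacent agents with $n=1$ and $\mathbb X=\mathbb R^2$. Let $M$ be smooth with values in $[1,16]$, equal to $1$ for $q\ge\frac12$ and to $16$ for $q\le-\frac12$. Set $C=\frac12M'(q)\dot q$, $g=0$ and $\underline M=1$.

Use the kernel $\kappa\equiv1$, a constant disturbance $d\equiv\bar d$, zero noise, $\bar N=1$, and a common constant computation time $\Delta$. Assumptions 1–5 hold for every $\bar w>0$ and $L_\kappa\ge0$. Every computed prediction equals $\bar d/(1+\bar w^2)$. Provided these predictions are retained in (7), both agents have the error
$$\delta(t)=\bar d\quad(t<\Delta),\qquad \delta(t)=\frac{\bar d\bar w^2}{1+\bar w^2}\quad(t\ge\Delta).\tag{13}$$
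For $r>0$, the adjoint gains $\bar c_0=\bar c_3=r$, $\bar c_1=1$ satisfy (4), and (2) has the solutions
$$\bar q_{1,2}(t)=q^0\pm A\exp(-rt).\tag{14}$$

### B. Slow Feedback

**Proposition 2.** For each $\lambda\in(0,0.01]$, there is an instance satisfying all hypotheses of [1, Theorem 2] in which $\varepsilon_s=0$ and, for every finite $F$,
$$\lim_{t\to\infty}(q_1-q_2)=\frac{15}{128\lambda^2}>\frac8\lambda=2\bar\varepsilon .$$

*Proof:* Appendix F.

At $\lambda=0.01$, the agents settle $1171.875$ apart, against a claimed bound of $800$. The example also shows that the extra factor $1/\lambda$ in (12) has the correct order as $\lambda\to0$.

### C. Sticking

**Proposition 3.** Fix any $c_0,\dots,c_3$ satisfying (4). There are instances indexed by $h\to0$, with solutions for which $\lim_{t\to\infty}(q_1-q_2)$ stays above a positive constant while $\bar\varepsilon\to0$. This holds for $F=F_0$, and for $F=F_*$ whenever it is defined.

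*Proof:* Appendix G.

Thus large gains do not remove the need for $\varepsilon_s$.

## VI. Conclusion

The controller of [1] achieves approximate consensus with the tolerances (12), by an argument based on a single quadratic function. The position tolerance claimed in [1] can fail through slow feedback or through sticking, and it is recovered under the conditions of Section IV-C. Whether the velocity tolerance $\bar\varepsilon$ alone remains valid for the unchanged controller when $\varepsilon_s>\bar\varepsilon$ is not settled here.

## Appendix

### A. Proof of Lemma 1

Fix $p$ and $x$, and consider the positive quadratic function
$$J(c)=\Big\|\kappa_p(x,\cdot)-\sum_kc_k\kappa_p(\xi_k,\cdot)\Big\|_{\kappa_p}^2+\bar w_p^2\|c\|^2 .$$
Its minimizer $c=(\mathcal K_p+\bar w_p^2I)^{-1}k_p$ gives $J(c)=\sigma_p^2$ and $c^Ty_p=\mu_p$. The noise vector has norm at most $\sqrt{\bar N}\bar w_p$. The reproducing property and Cauchy–Schwarz therefore give, for every $c$,
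$$|d_p(x)-c^Ty_p|^2\le(\bar d_p^2+\bar N)J(c)\le\beta^2J(c).$$
Take the minimizer, or $c=0$, and sum over $p$ to obtain the first two bounds. If $x=\xi_k$, the $k$-th unit vector gives $\sigma_p^2\le\bar w_p^2$. Finally,
$$|d_p(x)-d_p(x')|^2\le\bar d_p^2\|\kappa_p(x,\cdot)-\kappa_p(x',\cdot)\|_{\kappa_p}^2\le2\bar d_p^2L_{\kappa,p}\|x-x'\|.\qquad\blacksquare$$

### B. Proof of Theorem 1

If $S_i$ is empty, then $\|\delta_i\|\le\beta\sigma_s\le\min_j\eta_{ij}\le H_i(\eta_i)$. Otherwise, Lemma 1 gives $\|d(x_i)-\mu_j\|\le\eta_{ij}$, and convexity of $\|\cdot\|^2$ yields
$$\|\delta_i\|^2\le\frac{\sum_{j\in S_i}\pi_{ij}}{\sum_{j\in S_i}\pi_{ij}\eta_{ij}^{-2}} .$$
The right side is the reciprocal of the weighted average of $\eta_{ij}^{-2}$ over $S_i$. That average exceeds $(\beta\sigma_s)^{-2}$. It is also at least the average over $\bar{\mathcal N}_i$, because only smaller terms were discarded. This proves (8).

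Since $H_i(a)\le a_j/\sqrt{\pi_{ij}}$,
$$0\le\partial H_i/\partial a_j=\pi_{ij}(H_i/a_j)^3\le\pi_{ij}^{-1/2}.$$
Put $a_j=\beta\bar\sigma+L_d\sqrt{2F\Delta_j}$, so that $H_i(a)=\theta_i$. For large $t$, we have $\sigma_j\le\bar\sigma$ and $\|x_j(t)-x_j(t_j)\|\le2F\Delta_j+o(1)$. Hence
$$\eta_{ij}\le a_j+L_d\|x_i-x_j\|^{1/2}+o(1).$$
The derivative bound gives $H_i(\eta_i)\le\theta_i+f_i+o(1)$, which proves (9). ∎

### C. Proofs of Lemmas 2 and 3

*Lemma 2.* On an eigenspace of $L$ with eigenvalue $\ell$, equation (2) reads $\ddot y+(\bar c_3+\bar c_1\ell)\dot y+\bar c_0\ell y=0$. For $\ell>0$, both coefficients are positive, so $y$ and its derivatives decay. For $\ell=0$, $y$ converges and its derivatives decay. By connectedness, this last mode is common to all agents. ∎

*Lemma 3.* The eigenvalues of $-\Phi$ are the roots of
$$\chi_\ell(s)=s^2-(c_3+c_1\ell)s+c_2+c_0\ell ,$$
where $\ell$ ranges over the eigenvalues of $L$. Since $\chi_\ell(b)=\ell(c_0-c_1b)\le0$, the roots are real. Their sum and product are positive, so both roots are at least $\lambda>0$. Hence $c_3+c_1\ell\ge2\lambda$ and $\chi_\ell(\lambda/2)\ge\lambda^2/4$, that is,
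$$D\succeq2\lambda I,\qquad P\succeq\tfrac{\lambda^2}4I .$$
With $\dot e=z-\frac\lambda2e$, this gives (10). Moreover, $\dot z=-(D-\frac\lambda2I)z-Pe+u$. The cross terms in $\dot V$ cancel, leaving
$$\dot V=-4z^T\big(D-\tfrac\lambda2I\big)z-2\lambda e^TPe+4z^Tu\le-\lambda V-4\lambda\|z\|^2+4W\|z\| .$$
The last two terms sum to at most $W^2/\lambda$. ∎

### D. Proof of Theorem 2

By (10), $\|\varepsilon\|\le\Lambda\sqrt{V/2}$. Lemma 2 then gives $\|x_i-x_j\|\le\Lambda\sqrt V+o(1)$. Together with $\|s_i\|\le\sqrt n$, this yields
$$\|f\|^2\le G^2\Lambda\sqrt V+o(1),\qquad \|u\|\le\underline M\big(\|\delta\|+\sqrt n\|f\|\big).\tag{15}$$
By (8), $\delta$ is bounded. Thus (11) with $W=\|u\|$ gives $\dot V\le-\lambda V+\mathrm{const}\cdot(1+\sqrt V)$. So the solution is bounded and $R=\limsup\sqrt V$ is finite.

Suppose that $\|\delta\|\le\Theta+\|f\|+o(1)$ for a constant $\Theta$. Integrating (11) and using (15),
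$$\lambda R\le\limsup\|u\|\le\underline M\Theta+\tfrac\lambda2\sqrt{\varepsilon_sR}.$$
If $R>\varepsilon_s$, the last term is at most $\lambda R/2$, which forces $R\le2\underline M\Theta/\lambda$. In either case,
$$R\le R_\Theta:=\max\{2\underline M\Theta/\lambda,\ \varepsilon_s\},\qquad \limsup\|u\|\le\lambda R_\Theta .$$

By (8), one may take $\Theta=\sqrt N\beta\sigma_s$. Since $\|\dot x\|\le\|\Phi\|\|\varepsilon\|+\|u\|+o(1)$, this shows that $F_0$ is a speed bound.

For any speed bound, (9) allows $\Theta=\|\theta\|$, so $R\le\max\{\bar\varepsilon,\varepsilon_s\}$. Finally, (10) gives $\|\dot e_i\|\le\sqrt V$ and $\|e_i-e_j\|\le\sqrt2\|e\|\le2\sqrt V/\lambda$. With Lemma 2, this proves (12). ∎

### E. Proofs of Proposition 1 and Lemma 4

*Proposition 1.* Appendix D used only $\|s_i\|\le\sqrt n$, so it still applies. With $v_i=M(q_i)^{-T}z_i$, inequality (9) gives
$$z_i^Tu_i=v_i^T\delta_i-f_i\|v_i\|_1\le(\|\delta_i\|-f_i)\|v_i\|\le\underline M(\theta_i+o(1))\|z_i\| .$$
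So (11) holds with $W=\underline M\|\theta\|+o(1)$, and $R\le\bar\varepsilon/2$. Conclude as in Appendix D. ∎

*Lemma 4.* Let $Y=\limsup\|\varepsilon\|$, which is finite by Theorem 2. We have $\limsup\|f\|^2\le\sqrt2G^2Y$ and $\hat\omega\ge\max\{\sqrt N,G\}$. Hence (8) and (15) give
$$\limsup\|u\|\le\underline M\hat\omega\big(\bar\eta+2\sqrt{nY}\big).$$
Since $\|\exp(\Phi t)\|\le\upsilon\exp(-\lambda t)$, variation of constants gives $Y\le E_0+E_1\sqrt Y\le E_0+(E_1^2+Y)/2$. Thus $Y\le E$, and $\limsup\|\dot x\|\le\|\Phi\|Y+\limsup\|u\|\le F_*$. ∎

### F. Proof of Proposition 2

In the setting of Section V-A, choose $\bar d=\bar w=\Delta=1$, $L_\kappa=0$ and
$$(c_0,c_1,c_2,c_3)=(\lambda^2,\lambda,2\lambda^2,3\lambda).$$
Condition (4) holds, and $-\Phi$ is diagonalizable with eigenvalues $\lambda,2\lambda,\lambda,4\lambda$. Since $L_d=0$, the sign term vanishes and $F$ drops out of (6). Thus $\theta_i=\beta=\sqrt2$ and $\bar\varepsilon=4/\lambda$. Computed predictions have $\eta_{ij}=1<\beta\sigma_s$, so (13) holds with final value $1/2$.

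Let $e$ solve the linear equation
$$\ddot e+D\dot e+Ke=\delta(t)\,[1,\ 1/16]^T,\qquad e(0)=\dot e(0)=0 .$$
It has a limit $e^\infty$, and $|e_i(t)-e_i^\infty|\le A\exp(-\lambda t/2)$ for some $A$. Subtracting the two equilibrium equations gives
$$y:=e_1^\infty-e_2^\infty=\frac{15/32}{c_2+2c_0}=\frac{15}{128\lambda^2}>1 .$$

Start the agents on (14) with this $A$, $r=\lambda/2$ and $q^0=-(e_1^\infty+e_2^\infty)/2$. Then $q=\bar q+e$ satisfies $q_1\ge y/2$ and $q_2\le-y/2$ at all times. The two masses are therefore always $1$ and $16$, so $q$ is the closed-loop solution. Its gap tends to $y$, which exceeds $8/\lambda$ because $\lambda<15/1024$.

Under the alternative readings in Remark 1, either the switch in (13) occurs one period later, or no computed prediction is retained and $\delta\equiv1$. The same construction then gives the gap $y$ or $2y$. ∎

### G. Proof of Proposition 3

Put $B=1+32(\|D\|+\|K\|)$ and $\gamma=80B^2$. For small $h>0$, choose
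$$\bar d=1/h,\quad \Delta=h,\quad \bar w=h^2,\quad L_\kappa=h^4/2,\quad \pi_{12}=\pi_{21}=h^2/\gamma^2,$$
and $\bar q_{1,2}=\pm\exp(-t)$. Constants in $O(\cdot)$ are independent of $h$.

Then $L_d=h$, and both sign terms have amplitude $f=\gamma\|x_1-x_2\|^{1/2}$. Both $\bar\eta$ and $\hat\omega$ are $O(1/h)$, so $F_0$ and $F_*$ are $O(h^{-2})$. Since $\beta\bar\sigma=O(h)$, it follows that $\bar\varepsilon=O(\sqrt h)$.

Prescribe $\delta$ by (13), so that $\delta\le h^3$ for $t\ge h$. On each of the two time intervals, (5) is an upper semicontinuous differential inclusion with nonempty compact convex values and at most linear growth. Such an inclusion has a solution on the whole interval [9, §7]. The last step checks that this solution is consistent with (7).

*1) Bounds on $[0,0.1]$.* The energy $\mathcal E=\|\dot e\|^2+e^TKe$ satisfies $\dot{\mathcal E}\le2\sqrt2\,\delta\sqrt{\mathcal E}$, because $s_i\dot e_i\ge0$. Hence $\|\dot e\|\le\sqrt2(1+h^3)\le2$ and $\|e\|\le0.2$. It follows that $q_1>\frac12$, $q_2<-\frac12$ and $1\le\|x_1-x_2\|\le9$. The masses are thus $M_1=1$ and $M_2=16$, and $\gamma\le f\le3\gamma$. The momenta $m_i=M_i\dot e_i$ obey
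$$\dot m_i=h^{-1}\mathbf 1_{t<h}-fs_i+\zeta_i,\qquad |\zeta_i|\le B .$$

*2) Stopping.* At time $h$, we have $m_i=1+O(h)$ and $e_i=O(h)$. Afterwards $m_i$ decreases at a rate in $[\gamma/2,4\gamma]$ until it vanishes, which happens before time $0.1$. It remains zero up to that time because $f>B$. Integrating $m_i$ gives
$$\frac1{8\gamma}-O(h)\le M_ie_i(0.1)\le\frac1\gamma+O(h).$$
For small $h$, therefore,
$$e_1(0.1)-e_2(0.1)\ge\frac1{16\gamma}-O(h)\ge\frac1{20\gamma}.$$

*3) Sticking.* While $e$ keeps this value, $q_1-q_2\ge1/(20\gamma)$, so $f\ge2B$. The remaining force $\delta-M(q_i)(D\dot e+Ke)_i$ has magnitude at most $B$. By continuity, friction still dominates shortly after any such time, so $|\dot e_i|$ cannot increase from zero. Hence $e$ is constant for $t\ge0.1$, and $\lim(q_1-q_2)\ge1/(20\gamma)$.

*4) Consistency.* The states are bounded uniformly in $t$ and $h$. For $t\ge h$ and small $h$, this gives $\eta_{ij}=O(h)<\beta\sigma_s$. All computed predictions are retained, so (7) produces (13). ∎

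## References

[1] X. Dai, Z. Yang, W. Ren, and S. Hirche, "Asynchronous cooperative online learning for multi-robot control under computational delays," arXiv:2608.29562, 2026.

[2] K. Hashimoto, A. Saoud, M. Kishida, T. Ushio, and D. V. Dimarogonas, "Learning-based symbolic abstractions for nonlinear control systems," *Automatica*, 2022; arXiv:2004.01879.

[3] E. T. Maddalena, P. Scharnhorst, and C. N. Jones, "Deterministic error bounds for kernel-based learning techniques under bounded noise," *Automatica*, 2021; arXiv:2008.04005.

[4] Z. Wu and R. Schaback, "Local error estimates for radial basis function interpolation of scattered data," *IMA J. Numer. Anal.*, vol. 13, pp. 13–27, 1993.

[5] X. Dai, A. Lederer, Z. Yang, and S. Hirche, "Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning," in *Proc. L4DC*, 2023; arXiv:2305.08169.

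[6] Z. Yang, X. Dai, and S. Hirche, "Asynchronous distributed Gaussian process regression," in *Proc. AAAI*, vol. 39, no. 21, pp. 22065–22073, 2025; proofs in arXiv:2412.11950.

[7] A. Haraux, "On the ultimate energy bound of solutions to some forced second-order evolution equations with a general nonlinear damping operator," *Tunisian J. Math.*, vol. 1, no. 1, pp. 59–72, 2019.

[8] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, no. 3, pp. 49–59, 1987.

[9] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
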